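# Jumps at Corners: Minimax Rates for the Nonlinear Single-Variable Model with Discontinuous Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonlinear single-variable model the regression function is $f\circ\Pi$, where $\Pi$ is the closest-point coordinate on an unknown curve in $\mathbb R^d$. We ask how regular the curve must be when the link $f$ may jump and the covariates may lie far from the curve. For links of bounded variation and $d\ge3$, we determine the minimax mean squared error up to logarithmic factors and find four regimes. The rate is $n^{-2/3}$ for bi-Lipschitz curves whose curvature is bounded in $L^p$ for some $p>1$, and it slows to $n^{-1/2}$ at $p=1$. For Lipschitz graphs the curse of dimensionality returns, with rate $n^{-2/(d+1)}$. For general bi-Lipschitz curves no estimator is uniformly consistent, however close the bi-Lipschitz constant is to one. The last three lower bounds hold for $C^\infty$ curves and a known link with a single jump. They rest on the observation that a corner of a curve can evaluate a decision list of half-spaces. Least squares over Voronoi partitions attains the three convergence rates.

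## 1 Introduction

A single-index model describes a response $Y$ through one feature of a covariate $X\in\mathbb R^d$, the position of its orthogonal projection onto a line. Bending the line gives the *nonlinear single-variable model*
$$
Y=\mu(X)+\zeta,\qquad \mu=f\circ\Pi,\qquad \Pi(x)=\arg\min_s\|x-\gamma(s)\|, \tag{1}
$$
in which the curve $\gamma$ and the link $f$ are unknown. Saidi and Kuchibhotla (2026) recently dropped two customary restrictions on this model. Their covariates need not lie in a tube around $\gamma$, and their link need only have bounded variation. Their theory keeps a third restriction, that $\gamma$ be $C^3$, although their simulations also pair a discontinuous link with a polygon.

In this work we ask what happens when a jump of the link meets a corner of the curve. One might expect little harm, since both unknowns are functions of one variable. In fact the answer depends sharply on how bending is controlled. For $d\ge3$, and within the class of curves with a fixed bi-Lipschitz constant, we prove the following.

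| Further condition on $\gamma$ | Minimax mean squared error, up to logarithms |
|---|---|
| curvature bounded in $L^p$, $1<p\le\infty$ | $n^{-2/3}$ |
| bounded total curvature ($p=1$) | $n^{-1/2}$ |
| Lipschitz graph over some line | $n^{-2/(d+1)}$ |
| none | bounded away from zero |

The reason is that a distant covariate is sensitive to arbitrarily small features of the curve. Suppose that $f$ jumps at $t$. If no part of the curve at distance about $r$ from $\gamma(t)$ is closer to $x$ than $\gamma(t)$ is, then the side on which $x$ projects is settled at a smaller scale. Each scale can therefore label a half-space of the covariates left undecided by the larger scales. Small scales use almost no length, so the number of such decisions is limited only by how far the tangent may turn.

### 1.1 Related Work

*Regression on a closest-point projection.* Model (1) is studied by Kereta, Klock and Naumova (2021) and by Wu and Maggioni (2026a). For $C^2$ curves and coarsely monotone Hölder links, the latter obtain the one-dimensional rate up to logarithms and an additive geometric term. Cloninger and Klock (2021) and Wu and Maggioni (2026b) treat projections onto manifolds. These works use continuous links and keep the covariates within the reach. Without either restriction, Saidi and Kuchibhotla (2026) obtain pointwise squared error $O_P(n^{-2/(d+2)})$ almost everywhere, and they leave the minimax rate open. The first row of our table determines it, in integrated loss, for links of bounded variation. We know of no earlier counterpart to the other rows.

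*Convex geometry.* Chazal, Cohen-Steiner and Mérigot (2007) show that the projection onto an arbitrary compact set is $1/2$-Hölder stable in integrated norm. Their approach handles Lipschitz links (Proposition 3.6), but it does not control an individual level set of $\Pi$. Our counting argument for graphs borrows the offset device of Dudley (1974) and Bronshtein and Ivanov (1975). The resulting rate $n^{-2/(d+1)}$ is also the rate for estimating a convex body in $\mathbb R^d$ from its noisy indicator (Brunel, 2013).

*Prototypes and decision lists.* Thinning the prototypes of a nearest-neighbor rule goes back to Hart (1968). Representing a classifier by successively chopping off half-spaces is an idea of Jeroslow (1975); see also Anthony (2004). Kilic, Sima and Bruck (2024) use geometrically decaying displacements to represent certain decision lists by freely placed prototypes. We use the same domination principle, with prototypes that must form a single curve of controlled turning.

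### 1.2 Overview

Section 2 describes the estimator. Section 3 bounds its risk by counting the points of the curve needed to reproduce $f\circ\Pi$. Section 4 constructs curves that evaluate decision lists and deduces matching lower bounds. Longer proofs are in Appendix A, and supporting lemmas and quoted results are in Appendix B.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball and $\mathcal L^d$ for Lebesgue measure. We set $\Omega=\mathcal B(0,1)$ and $I=[-1,1]$. The function $\operatorname{sign}$ takes values in $\{-1,0,1\}$. The *gaps* of a finite set of reals are the open intervals between its consecutive points. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and the parameters $B,L,\kappa,p$ below.

### 1.4 Setting and assumptions

Throughout, $d\ge3$ and we observe $n\ge2$ independent copies of $(X,Y)$ from (1). A *curve* is a Lipschitz map $\gamma:I\to\mathbb R^d$ with $\|\gamma'\|=1$ almost everywhere and $\gamma(0)\in\Omega$.

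**Assumption 1.1.** We require the following.

1. (Covariates): $X$ takes values in $\Omega$ and has a density bounded by $B$, where $B\ge1/\mathcal L^d(\Omega)$.
2. (Noise): $\zeta\sim N(0,1)$ is independent of $X$.
3. (Link): $f:I\to[-1,1]$ has pointwise variation at most $1$.

**Definition 1.2 (Classes of curves).** Fix $L>1$ and $\kappa>0$.

- $\mathcal A$ consists of the curves with $|s-s'|\le L\|\gamma(s)-\gamma(s')\|$ for all $s,s'$.
- $\mathcal G\subset\mathcal A$ consists of the curves with $\langle\gamma',v\rangle\ge1/L$ almost everywhere, for some unit vector $v$.
- $\mathcal K_p$ consists of the curves in $\mathcal A$ with $\|\gamma''\|_{L^p}\le\kappa$. For $p=1$ this means that the variation measure $|D\gamma'|$ has mass at most $\kappa$, so polygons are allowed.

Almost every point has a unique nearest point in a given compact set. Since our curves are injective, $\Pi$ is well defined almost everywhere. For a class $\mathcal C$ we put
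$$
\mathfrak R_n(\mathcal C)=\inf_{\hat\mu}\ \sup\ \mathbb E\|\hat\mu-\mu\|^2_{L^2(P_X)},
$$
where the supremum is over $\gamma\in\mathcal C$ and over $f$ and $P_X$ satisfying Assumption 1.1. The three convergence rates have the form $n^{-1/(1+\rho)}$, with
$$
\rho=\tfrac12\ \text{ for }\mathcal K_p\ (p>1),\qquad \rho=1\ \text{ for }\mathcal K_1,\qquad \rho=\tfrac{d-1}2\ \text{ for }\mathcal G. \tag{2}
$$

## 2 Estimation procedure

Replacing the curve by finitely many of its points turns $\mu$ into a function that is constant on Voronoi cells. We fit such functions directly. Let $\mathcal V_N$ be the class of functions $x\mapsto c_{j(x)}$, where $c_1,\dots,c_N\in[-1,1]$ and $j(x)$ is the least index of a nearest point to $x$ among arbitrary sites $z_1,\dots,z_N\in\mathbb R^d$.

> **Algorithm 1 (Voronoi least squares).** Given the sample and an integer $N\le n$, return a measurable choice of
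> $$\hat\mu_N\in\arg\min_{g\in\mathcal V_N}\sum_{i=1}^n\big(Y_i-g(X_i)\big)^2 .$$

The minimum exists because the sample has finitely many partitions. The following bound is of a standard type and is proved in Appendix A.1.

**Lemma 2.1 (Oracle inequality).** For any regression function with $|\mu|\le1$,
$$
\mathbb E\|\hat\mu_N-\mu\|^2_{L^2(P_X)}\lesssim\inf_{g\in\mathcal V_N}\|g-\mu\|^2_{L^2(P_X)}+\frac{N\log n}{n}.
$$

## 3 Asymptotics of the Estimator

It remains to bound the approximation error. Put $D_x(s)=\frac12\|x-\gamma(s)\|^2$, which is $3$-Lipschitz in $s$ for $x\in\Omega$. For a finite set $P\subset I$, let $\Pi_P(x)$ be the least minimizer of $D_x$ over $P$. Then $f\circ\Pi_P\in\mathcal V_N$ whenever $|P|\le N$.

Because $f$ may jump at $t$, we need $\Pi_P$ and $\Pi$ to fall on the same side of $t$. We first ask for this only after a small linear tilt of $D_x$.

**Definition 3.1 (Faithful set).** A finite set $P\subset I$ is *$\epsilon$-faithful at* $t\in P$ if the following hold for all $x\in\Omega$ and $q\in I$ with $D_x(q)\le\min_PD_x$.

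1. If $q\le t$, then $s\mapsto D_x(s)+\epsilon s$ attains its minimum over $I$ at some $s\le t$.
2. If $q\ge t$, then $s\mapsto D_x(s)-\epsilon s$ attains its minimum over $I$ at some $s\ge t$.

Adding points to $P$ preserves both properties. The next lemma, proved in Appendix A.2, shows that the tilt affects few covariates.

**Lemma 3.2 (Misclassified volume).** Let $\gamma$ belong to $\mathcal G$ or to some $\mathcal K_p$. If $P$ is $\epsilon$-faithful at $t$, then
$$
\mathcal L^d\{x\in\Omega:\operatorname{sign}(\Pi_P(x)-t)\ne\operatorname{sign}(\Pi(x)-t)\}\lesssim\epsilon .
$$

The three classes differ in the number of points required.

**Proposition 3.3 (Size of faithful sets).** Let $0<\epsilon\le1/2$, and let $T\subset I$ be a nonempty set of at most $k$ points. There is a set $P$ that is $\epsilon$-faithful at every $t\in T$ and satisfies
$$
|P|\lesssim\begin{cases}
k\log(1/\epsilon)+\sqrt{k\log(1/\epsilon)/\epsilon}, & \gamma\in\mathcal K_p,\ p>1,\\
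k+1/\epsilon, & \gamma\in\mathcal K_1,\\
k\big(\epsilon^{-(d-1)/2}+\epsilon^{-1}\log(1/\epsilon)\big), & \gamma\in\mathcal G.
\end{cases}
$$

The proof is in Appendix A.3. The last case is the hardest, since infinitely many scales around $t$ may matter and the turning of the tangent is unbounded. We select points greedily and show that each selection makes a cut of depth of order $\epsilon$ in a convex set of dimension $d-2$.

To treat a general link, we resolve its large increments more accurately than its small ones.

**Theorem 3.4 (Condensation).** Let $\gamma$ belong to one of the classes in (2). For every integer $J\ge1$ there is a set $P\subset I$ with
$$
|P|\lesssim J^2\,4^{J\rho}\qquad\text{and}\qquad\int_\Omega|f\circ\Pi-f\circ\Pi_P|^2\,dx\lesssim J\,4^{-J}.
$$

*Proof.* Let $V(s)$ be the variation of $f$ on $[-1,s]$. For $1\le j\le J$, set
$$
T_j=\big\{\sup\{s:V(s)\le i2^{-j}\}:0\le i<2^j\big\},\qquad \epsilon_j=2^j4^{-J}.
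$$
Proposition 3.3 gives a set that is $\epsilon_j$-faithful at every point of $T_j$. In each of the three cases it has $O(J4^{J\rho})$ points; for $\mathcal G$ we use $\rho\ge1$. Let $P$ be the union of these sets.

Suppose that $s<s'$ and $|f(s)-f(s')|>2^{-j}$. Then $V(s)\le i2^{-j}<V(s')$ for some $i$. Hence some $t\in T_j$ lies in $[s,s']$, and $\operatorname{sign}(s-t)\ne\operatorname{sign}(s'-t)$. By Lemma 3.2, the function $\Delta=|f\circ\Pi-f\circ\Pi_P|$ exceeds $2^{-j}$ on a subset of $\Omega$ of volume $O(2^j\epsilon_j)$. Since $\Delta\le1$,
$$
\int_\Omega\Delta^2\lesssim4^{-J}+\sum_{j=1}^J4^{-j}\,2^j\epsilon_j\lesssim J4^{-J}.\qquad\square
$$

**Corollary 3.5 (Error of $\hat\mu_N$).** Take $N=\min\{n,\lceil n^{\rho/(1+\rho)}\log^2n\rceil\}$. Uniformly over each class in (2),
$$
\mathbb E\|\hat\mu_N-\mu\|^2_{L^2(P_X)}\lesssim n^{-1/(1+\rho)}\log^3n .
$$

*Proof.* We may assume that $n$ is large. Take the largest $J$ for which the bound on $|P|$ in Theorem 3.4 is at most $N$. Then $J\asymp\log n$ and $4^{-J}\asymp n^{-1/(1+\rho)}$, and Lemma 2.1 gives the result. $\square$

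The class $\mathcal A$ is missing from Corollary 3.5. It causes no difficulty when the link is Lipschitz. The following argument is a version of the stability estimates of Chazal, Cohen-Steiner and Mérigot (2007) and Delalande and Mérigot (2023).

**Proposition 3.6 (Lipschitz links).** Let $\gamma\in\mathcal A$ and let $f:I\to[-1,1]$ be $1$-Lipschitz. For $N=\lceil\sqrt{n/\log n}\rceil$, the risk of $\hat\mu_N$ is $O(\sqrt{\log n/n})$.

*Proof.* Let $P$ be a uniform grid of $N$ points. The functions $\frac12\|x\|^2-\min_ID_x$ and $\frac12\|x\|^2-\min_PD_x$ are convex and $2$-Lipschitz. Their gradients are $\gamma\circ\Pi$ and $\gamma\circ\Pi_P$ almost everywhere, and their difference $h$ is $O(1/N)$ on $\Omega$. On any chord of $\Omega$ parallel to an axis, integration by parts gives
$$
\int (h')^2\le\|h\|_\infty\big(2\|h'\|_\infty+\operatorname{Var}(h')\big)\lesssim1/N,
$$
where $\operatorname{Var}$ denotes total variation. Thus $\int_\Omega|f\circ\Pi-f\circ\Pi_P|^2\le L^2\int_\Omega\|\nabla h\|^2\lesssim1/N$. Now apply Lemma 2.1. $\square$

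So neither a jump alone nor a rough curve alone brings back the curse of dimensionality. We now show that together they do.

## 4 Example: a corner that evaluates a decision list

### 4.1 Construction

We prescribe the tangents on the two sides of $\gamma(0)$, one scale at a time.

**Definition 4.1 (Program).** A *program* is a sequence $(a_k,b_k)_{1\le k\le K}$ of pairs of unit vectors in which consecutive pairs differ in at most one entry. Its *mesh*, which we require to be less than $1$, is the largest of the numbers $\|a_k-b_k\|$, $\|a_{k+1}-a_k\|$ and $\|b_{k+1}-b_k\|$. Its *turning* is
$$
\|a_K-b_K\|+\sum_{k<K}\big(\|a_{k+1}-a_k\|+\|b_{k+1}-b_k\|\big).
$$
A point $x$ is *decided* at the first step $k$ at which $\langle x,a_k\rangle\le0\le\langle x,b_k\rangle$ fails. The *output* $\chi(x)$ is $1$ if $\langle x,a_k+b_k\rangle>0$ at that step. It is $0$ otherwise, and also if $x$ is never decided.

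After its first step, a program is an ordinary decision list. Replacing $a$ by $w$ gives output $1$ to the undecided points with $\langle x,w\rangle>0$. Replacing $b$ by $w$ gives output $0$ to those with $\langle x,w\rangle<0$.

**Theorem 4.2 (Realization by curves).** For every program there are $C^\infty$ curves $\gamma_\eta$ whose projections $\Pi_\eta$ satisfy $\mathbf 1\{\Pi_\eta>0\}\to\chi$ almost everywhere on $\Omega$ as $\eta\downarrow0$. They have the following properties.

1. If the mesh is less than $(1-1/L)/3$, then $\gamma_\eta\in\mathcal A$ for small $\eta$.
2. If every $a_k$ and $b_k$ has first coordinate at least $1/L$, then $\gamma_\eta\in\mathcal G$.
3. The total curvature of $\gamma_\eta$ is at most $\pi/2$ times the turning.

The proof is in Appendix A.4.

### 4.2 Minimax rates

**Theorem 4.3 (Four regimes).** Let $d\ge3$, $L>1$ and $\kappa>0$. Then
$$
\begin{aligned}
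n^{-2/3}&\lesssim\mathfrak R_n(\mathcal K_p)\lesssim n^{-2/3}\log^3n\qquad(1<p\le\infty),\\
n^{-1/2}&\lesssim\mathfrak R_n(\mathcal K_1)\lesssim n^{-1/2}\log^3n,\\
n^{-2/(d+1)}&\lesssim\mathfrak R_n(\mathcal G)\lesssim n^{-2/(d+1)}\log^3n,\\
1&\lesssim\mathfrak R_n(\mathcal A)\le1 .
\end{aligned}
$$
The last three lower bounds hold even if $X$ is uniform on $\Omega$, the curves are $C^\infty$, and the link is known to be $f(s)=\mathbf 1\{s>0\}$.

The upper bounds follow from Corollary 3.5 and, in the last line, from the estimator $\hat\mu=0$. The lower bounds are proved in Appendix A.5. For $\mathcal K_1$ and $\mathcal G$, each bit of information is stored in the order of two overlapping cuts with opposite labels. For $\mathcal A$, the corner can rotate slowly across scales until it faces the other way, which lets a cut carry either label.

**Remark 4.4 (Smooth curves).** Every injective $C^2$ curve belongs to $\mathcal K_\infty$ for some $L$ and $\kappa$. For a fixed curve of the kind considered by Saidi and Kuchibhotla (2026), the integrated risk of Algorithm 1 is therefore $O(n^{-2/3}\log^3n)$ in every dimension. Theorem 4.3 shows that the constant in this bound cannot be controlled by total curvature and the bi-Lipschitz constant alone.

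## 5 Conclusion

Once the link may jump, the difficulty of the single-variable model is governed by how the tangent turns across small scales. It ranges from that of univariate regression to the failure of uniform consistency.

Several points remain open. Our bounds differ by logarithmic factors, their constants depend on $d$, and we give no efficient method for computing Algorithm 1. The first line of Theorem 4.3 also holds for $d=2$, with the same proof. The other three constructions need a third dimension, and we do not determine the corresponding planar rates.

## Appendix A: Proofs of key results

### A.1 Proof of Lemma 2.1

The assignment of $2n$ given points to $N\le n$ sites is determined by the signs of at most $n^3$ quadratic polynomials in the $Nd$ coordinates of the sites. By Theorem B.5, the number of possible assignments is at most some $\Lambda$ with $\log\Lambda\lesssim N\log n$.

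Fix $g\in\mathcal V_N$, condition on the covariates, and write $\|\cdot\|_n$ for the empirical norm. The vector of sample values of $\hat\mu_N-g$ lies in one of at most $\Lambda$ fixed subspaces of dimension at most $N+1$. Let $Z$ be the largest squared norm of the projection of the noise vector onto these subspaces. A chi-squared variable $W$ with $r$ degrees of freedom has $\mathbb Ee^{W/4}=2^{r/2}$. Jensen's inequality therefore gives $\mathbb EZ\le4\log(2^{(N+1)/2}\Lambda)\lesssim N\log n$.

By the definition of $\hat\mu_N$,
$$
\|\hat\mu_N-\mu\|_n^2\le\|g-\mu\|_n^2+2\sqrt{Z/n}\,\|\hat\mu_N-g\|_n .
$$
Hence $\mathbb E\|\hat\mu_N-\mu\|_n^2\lesssim\|g-\mu\|^2_{L^2(P_X)}+N\log n/n$.

Now apply Theorem B.6 to $\mathcal H=\mathcal V_N-\mu$. For $\tau\ge1/n$, discretizing the values $c_j$ bounds the covering number in that theorem by $\Lambda(Cn)^N$. Integrating the tail bound gives
$$
\mathbb E\big(\|\hat\mu_N-\mu\|_{L^2(P_X)}-2\|\hat\mu_N-\mu\|_n\big)_+^2\lesssim N\log n/n,
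$$
and the lemma follows. $\square$

### A.2 Proof of Lemma 3.2

Discard the null set on which the nearest point of the curve is not unique. If $\Pi(x)=t$, then $\Pi_P(x)=t$. By reversal of orientation, it therefore suffices to bound the volume of
$$
U=\{x\in\Omega:\Pi_P(x)\le t<\Pi(x)\}.
$$
Let $\sigma(x)$ be the least minimizer of $D_x(s)+\epsilon s$. It is a measurable function, and faithfulness gives $\sigma\le t$ on $U$.

Take the intervals $I_i$ and vectors $v_{ij}$ of Lemma B.1. The set $U$ is covered by the $O(1)$ sets
$$
U_{ij}=\{x\in U:\sigma(x)\in I_i,\ \Pi(x)\in I_j\},\qquad i\le j.
$$
Suppose that $x$ and $\tilde x=x+\tau v_{ij}$ both lie in $U_{ij}$, with $\tau>0$. Put $s=\sigma(\tilde x)$ and $s'=\Pi(x)$, so that $s\le t<s'$. Then
$$
D_x(s')\le D_x(s)\qquad\text{and}\qquad D_{\tilde x}(s)+\epsilon s\le D_{\tilde x}(s')+\epsilon s'.
$$
Adding these gives $\tau\langle v_{ij},\gamma(s')-\gamma(s)\rangle\le\epsilon(s'-s)$, so $\tau\le2L\epsilon$. Every line parallel to $v_{ij}$ thus meets $U_{ij}$ in a set of diameter at most $2L\epsilon$. Fubini's theorem completes the proof. $\square$

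### A.3 Proof of Proposition 3.3

*Part 1: the classes $\mathcal K_p$.* A set $P\ni t$ is $\epsilon$-faithful at $t$ whenever
$$
D_x(s)\ge\min_PD_x-\epsilon|s-t|\qquad\text{for all }x\in\Omega,\ s\in I. \tag{3}
$$
Indeed, for $q\le t<s$ with $q$ as in Definition 3.1, (3) gives $D_x(s)+\epsilon s\ge D_x(q)+\epsilon q$. The other case is symmetric.

Let $\mathfrak m=\mathcal L^1+3|D\gamma'|$, a measure of mass $O(1)$ on $(-1,1)$. The derivative $D_x'(s)=\langle\gamma(s)-x,\gamma'(s)\rangle$ has essential oscillation at most $\mathfrak m(Q)$ on any open interval $Q$. If $Q$ is a gap of $P$, comparison with the linear interpolant gives
$$
D_x(s)\ge\min_PD_x-\mathfrak m(Q)\operatorname{dist}(s,\partial Q),\qquad s\in Q.
$$
So (3) holds for all $t\in T$ if $P\supset T\cup\{-1,1\}$ and every gap satisfies
$$
\mathfrak m(Q)\le\epsilon\qquad\text{or}\qquad\mathfrak m(Q)\,|Q|\le\epsilon\operatorname{dist}(Q,T). \tag{4}
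$$
For $p=1$, adding $O(1/\epsilon)$ quantiles of $\mathfrak m$ ensures the first alternative.

For $p>1$, Hölder's inequality gives a length $r\asymp\epsilon^{1/(1-1/p)}$ such that $\mathfrak m(Q)\le\epsilon$ whenever $|Q|\le r$. Let $P_1$ consist of $T\cup\{-1,1\}$ and the points of $I$ of the form $t\pm2^ir$, with $t\in T$ and $i\ge0$. Then $|P_1|\lesssim k\log(1/\epsilon)$, and every gap $Q$ of $P_1$ has $|Q|\le r$ or $|Q|\le\operatorname{dist}(Q,T)$.

Put $n_Q=\lceil\sqrt{\mathfrak m(Q)/\epsilon}\rceil$. Divide $Q$ into $n_Q$ parts of equal length, and also into $n_Q$ parts of equal mass. Every interval $Q'$ of the common refinement has $\mathfrak m(Q')|Q'|\le\epsilon|Q|$, so (4) holds for the refined set $P$. By Cauchy–Schwarz,
$$
|P|\lesssim\sum_Qn_Q\lesssim|P_1|+\sqrt{|P_1|/\epsilon}.
$$

*Part 2: the class $\mathcal G$.* By taking unions and reversing orientation, it suffices to obtain property 1 of Definition 3.1 at a single point $t$. We do so with $(L+4)\epsilon$ in place of $\epsilon$, which affects only constants.

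Translate so that $t=0$ and $\gamma(0)=0$. The covariates then satisfy $\|x\|\le3$. We may assume that the translated interval $I$ contains positive numbers, since otherwise there is nothing to prove. Take $S$, $I_\pm$, $h_\pm$ and $h_S$ from Lemma B.3, and put
$$
P=S\cup\big(\{\epsilon^2(1+\epsilon)^i:i\ge0\}\cap I\big).
$$
This set has the stated size. Let $q\le0$ satisfy $D_x(q)\le\min_PD_x$, and let $s'>0$. We must find $s\le0$ with
$$
D_x(s)-D_x(s')\le(L+4)\epsilon(s'-s). \tag{5}
$$

If $s'\ge\epsilon^2$, then $s'$ is within $\epsilon s'$ of $P$. Thus $D_x(q)\le D_x(s')+3\epsilon s'$, and $s=q$ works. If $s'<\epsilon^2$ and $q<-\epsilon$, then $D_x(q)\le D_x(0)\le D_x(s')+3\epsilon|q|$, and again $s=q$ works.

In the remaining case $q\in I_-$ and $s'\in I_+$. For $|\sigma|\le\epsilon$ we have
$$
D_x(0)-D_x(\sigma)=\langle x,\gamma(\sigma)\rangle-\tfrac12\|\gamma(\sigma)\|^2,\qquad
\tfrac12\|\gamma(\sigma)\|^2\le\epsilon|\sigma|\le L\epsilon|\langle v,\gamma(\sigma)\rangle|.
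$$
Since $\langle v,\gamma(\sigma)\rangle$ has the sign of $\sigma$, every $\sigma\in S$ satisfies
$$
\langle x-L\epsilon v,\gamma(\sigma)\rangle\le D_x(0)-D_x(\sigma)\le D_x(0)-D_x(q)\le\langle x-L\epsilon v,\gamma(q)\rangle .
$$
Hence $h_S\le h_-$ at $x-L\epsilon v$. Lemma B.3 now gives $h_+\le h_-$ at $\hat x=x-(L+3)\epsilon v$. So some $s\in I_-$ has $\langle\hat x,\gamma(s')-\gamma(s)\rangle\le0$, and
$$
D_x(s)-D_x(s')\le\langle x,\gamma(s')-\gamma(s)\rangle+\epsilon|s|\le(L+4)\epsilon(s'-s).
$$
This is (5). $\square$

### A.4 Proof of Theorem 4.2

Extend the program by $(a_k,b_k)=(a_K,a_K)$ for $k>K$. This preserves the mesh and the output, and almost every point is now decided. For $0<\eta<1/2$, define $\gamma=\gamma_\eta$ by $\gamma(0)=0$ and
$$
\gamma'(s)=a_k,\qquad\gamma'(-s)=b_k\qquad\text{for }2\eta^k\le s\le\eta^{k-1},\ k\ge1.
$$
On the intervening intervals, let $\gamma'$ move smoothly and monotonically along the shortest spherical arc between the adjacent values. The curve is straight near $0$, so it is $C^\infty$.

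*Geometry.* Each tangent is a normalized convex combination of two consecutive vectors $a_k,a_{k+1}$ or $b_k,b_{k+1}$. This gives property 2. A shortest arc is at most $\pi/2$ times as long as its chord, which gives property 3.

For property 1, let $\vartheta$ be the mesh. Given $s<s'$, choose $k$ with $\max(|s|,|s'|)\in(\eta^k,\eta^{k-1}]$. On the part of $[s,s']$ outside $[-\eta^{k+1},\eta^{k+1}]$, the tangent is within $3\vartheta$ of $a_k$. If the remaining part is nonempty, then $s'-s\ge\eta^k-\eta^{k+1}$, so that part is a fraction at most $4\eta$ of $[s,s']$. Therefore
$$
\|\gamma(s')-\gamma(s)\|\ge(1-3\vartheta-8\eta)(s'-s).
$$

*Convergence.* Fix $x\in\Omega$ that is orthogonal to none of the vectors $a_j$, $b_j$ and $a_j+b_j$. Let $k$ be the step that decides it. The parameter $\Pi_\eta(x)$ maximizes $\psi(s)=\langle x,\gamma(s)\rangle-\frac12\|\gamma(s)\|^2$.

Suppose that $k=1$. The curve converges uniformly to a union of two segments. The maxima of $\psi$ over $s\ge0$ and $s\le0$ tend to $\frac12\langle x,a_1\rangle_+^2$ and $\frac12\langle x,-b_1\rangle_+^2$ respectively. These limits differ, and the first is the larger exactly when $\chi(x)=1$.

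Suppose that $k\ge2$ and $\langle x,a_k\rangle>0$, so that $\chi(x)=1$. Then $b_k=b_{k-1}$, and $\langle x,b_j\rangle>0$ for all $j\le k$. Hence $\langle x,\gamma(s)\rangle$ increases on $[-1,-2\eta^k]$, which gives $\psi(s)\le2\eta^k$ for all $s\le0$. On the other hand, $\gamma(\eta^{k-1})=\eta^{k-1}a_k+O(\eta^k)$ and $2k-2\ge k$, so
$$
\psi(\eta^{k-1})=\eta^{k-1}\langle x,a_k\rangle+O(\eta^k).
$$
Thus $\Pi_\eta(x)>0$ for small $\eta$. The case $\langle x,b_k\rangle<0$ is symmetric. $\square$

### A.5 Proof of the lower bounds in Theorem 4.3

Let $X$ be uniform on $\Omega$. In each case we construct a family indexed by bits and apply Lemma B.4. As in that lemma, $\delta_k$ is the squared distance produced by flipping bit $k$.

*Part 1: $\mathcal K_p$ with $p>1$.* Take $\gamma(s)=se_1$ and $M=\lceil n^{1/3}\rceil$. Divide $(0,1/2]$ into $M$ equal intervals. Let $f$ equal $\omega_k/(2M)$ on the $k$th interval and zero elsewhere. Its variation is at most $1$ and $\delta_k\asymp M^{-3}$, so the risk is $\gtrsim n^{-2/3}$.

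*Common setup for the other classes.* By Theorem 4.2, we may use outputs of suitable programs as the regression functions in Lemma B.4. Fix $\theta>0$ with $9\theta<1-1/L$ and $10\theta\le\kappa$.

We specify the vectors of a program before normalization. They will all have norm at least $1$, so normalizing does not increase their distances. Every program starts with
$$
a_1\propto(1,0,\dots,0,-\theta),\qquad b_1\propto(1,0,\dots,0,\theta).
$$
Put $z=(x_1,\dots,x_{d-1})/x_d$. Up to a null set, the first step leaves undecided the set $\{x_d>0,\ |z_1|\le\theta\}$. On $\{x_d>0\}$, the variable $z$ has density proportional to $(1+\|z\|^2)^{-d/2}$. The pair $(z_1,z_2)$ has density proportional to $(1+z_1^2+z_2^2)^{-3/2}$.

Given $0<\alpha\le1/2$, set
$$
\epsilon=\alpha^2/8,\qquad r_j=1-j\epsilon\quad\text{for integers }0\le j\le1/(2\epsilon).
$$
The programs run in rounds indexed by $j$. Each round has one *stage* for each $\nu$ in a finite set $\mathcal N$ of unit vectors, taken in a fixed order. Each stage has one bit, and the bits of round $0$ are held fixed.

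For Parts 2 and 3, write $z=(\lambda,u)\in\mathbb R\times\mathbb R^{d-2}$, let $\mathcal N\subset\mathbb S^{d-3}$, and put $g_{j,\nu}(u)=r_j-\langle u,\nu\rangle$. Stage $(j,\nu)$ performs the following two steps, in an order determined by its bit.

- Set $a\propto(1,\theta\nu,-\theta r_j)$. This gives output $1$ to undecided points with $\lambda>\theta g_{j,\nu}(u)$.
- Set $b\propto(1,-\theta\nu,\theta r_j)$. This gives output $0$ to undecided points with $\lambda<-\theta g_{j,\nu}(u)$.

All first coordinates are at least $(1+2\theta^2)^{-1/2}\ge1/L$ after normalization, so the curves lie in $\mathcal G$.

Let $G_{j,\nu}$ be the minimum of $1$ and the functions $g$ of all earlier stages. Whatever the bits, the undecided set before stage $(j,\nu)$ is $\{|\lambda|\le\theta G_{j,\nu}(u)\}$. The bit of this stage affects the output precisely on
$$
E_{j,\nu}=\{|\lambda|\le\theta G_{j,\nu}(u),\ \ |\lambda|<-\theta g_{j,\nu}(u)\}.
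$$
These sets are disjoint, and $\delta_{j,\nu}=P_X(E_{j,\nu})$.

*Part 2: $\mathcal K_1$.* Take $\mathcal N=\{e_1\}$. The radii decrease monotonically, so the turning is at most $6\theta$ and the curves lie in $\mathcal K_1$. For $j\ge1$, the set $E_{j,e_1}$ agrees up to a null set with
$$
\{|\lambda|<\theta\min(r_{j-1}-u_1,\ u_1-r_j)\}.
$$
In the $(z_1,z_2)$-plane this is a rhombus of area $\theta\epsilon^2/2$, contained in a fixed bounded set. There are thus $\asymp1/\epsilon$ bits, each with $\delta\asymp\epsilon^2$. Taking $\alpha=n^{-1/4}/2$ gives risk $\gtrsim n^{-1/2}$.

*Part 3: $\mathcal G$.* Let $\mathcal N$ be a maximal $\alpha$-separated subset of $\mathbb S^{d-3}$. Then $|\mathcal N|\asymp\alpha^{-(d-3)}$, and
$$
\max_{\nu\in\mathcal N}\langle u,\nu\rangle\ge(1-\alpha^2/2)\|u\|\qquad\text{for all }u. \tag{6}
$$
Fix $j\ge1$ and $\nu$, and write $u=\tau\nu+w$ with $w\perp\nu$.

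On $E_{j,\nu}$ we have $r_j<\tau\le r_{j-1}$ and $|\lambda|\le\theta\epsilon$. By (6), we also have $\|u\|\le r_{j-1}/(1-\alpha^2/2)$. Hence $\|w\|\lesssim\alpha$, and $\delta_{j,\nu}\lesssim\epsilon^2\alpha^{d-3}$.

Conversely, suppose that $\epsilon/3\le\tau-r_j\le2\epsilon/3$ and $\|w\|\le\alpha/8$. For any other $\nu'\in\mathcal N$, put $\Delta=\|\nu'-\nu\|\ge\alpha$. Since $\tau\ge1/2$,
$$
\langle u,\nu'\rangle\le\tau(1-\Delta^2/2)+\alpha\Delta/8\le\tau-\epsilon\le r_j-\epsilon/3 .
$$
Thus $G_{j,\nu}(u)\ge\epsilon/3$ and $-g_{j,\nu}(u)\ge\epsilon/3$. All such points with $|\lambda|<\theta\epsilon/3$ therefore lie in $E_{j,\nu}$.

It follows that $\delta_{j,\nu}\asymp\alpha^{d+1}$, while the number of bits is $\asymp\alpha^{-(d-1)}$. Taking $\alpha=n^{-1/(d+1)}/2$ gives risk $\gtrsim n^{-2/(d+1)}$.

*Part 4: $\mathcal A$.* For $\nu\in\mathbb S^{d-2}$, call the pair $a\propto(\nu,-\theta)$, $b\propto(\nu,\theta)$ the *resting position* at $\nu$. The initial pair is the resting position at $e_1$.

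Since $d\ge3$, the sphere $\mathbb S^{d-2}$ is connected. We can therefore travel between any two resting positions by updating $a$ and $b$ alternately, moving $\nu$ by at most $\theta$ each time. Such travel decides no point of the ball $Z_0=\{\|z\|\le\theta\}$.

Let $\mathcal N$ be a maximal $\alpha$-separated subset of $\mathbb S^{d-2}$. Stage $(j,\nu)$ is now the following, along routes that do not depend on the bits.

1. Travel to the resting position at $\nu$. If the bit is $1$, set $a\propto(\nu,-\theta r_j)$ and then restore $a$.
2. Travel to the resting position at $-\nu$. If the bit is $0$, set $b\propto(-\nu,\theta r_j)$ and then restore $b$.

The mesh is at most $3\theta$, so the curves lie in $\mathcal A$.

For either value of the bit, the stage removes the same half-spaces: those met while traveling, and $\{\langle z,\nu\rangle>\theta r_j\}$. Hence the set $E_{j,\nu}$ of points decided during the stage does not depend on any bit. The output on $E_{j,\nu}$ depends only on the bit of that stage, and it equals that bit on $E_{j,\nu}\cap Z_0$.

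After round $j$, the undecided set contains $\{\|z\|\le\theta r_j\}$. By the analogue of (6), it is contained in $\{\|z\|\le\theta r_j/(1-\alpha^2/2)\}$. For $j\ge1$, the set $E_{j,\nu}$ thus lies in a bounded shell of width $O(\alpha^2)$. Taking $\alpha=n^{-1/2}/2$ gives $\delta_{j,\nu}\lesssim1/n$.

Finally, every point with $3\theta/4\le\|z\|\le\theta$ survives round $0$ and is decided in a later round. Consequently
$$
\sum_{j\ge1,\ \nu}\delta_{j,\nu}\ge P_X\big(x_d>0,\ 3\theta/4\le\|z\|\le\theta\big)\gtrsim1.\qquad\square
$$

## Appendix B: Supplementary results

### B.1 Supplementary results for Section 3

**Lemma B.1 (Finitely many chord directions).** Let $\gamma$ belong to $\mathcal G$ or to some $\mathcal K_p$. Then $I$ can be divided into $O(1)$ consecutive closed intervals $I_i$, with unit vectors $v_{ij}$ for $i\le j$, such that
$$
\langle\gamma(s')-\gamma(s),v_{ij}\rangle\ge\frac{s'-s}{2L}\qquad\text{for }s\in I_i,\ s'\in I_j,\ s<s'.
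$$

*Proof.* For $\mathcal G$, one interval suffices. Otherwise, choose $O(1)$ intervals whose interiors have $|D\gamma'|$-mass at most $1/(4L)$. The interpolating polygon $\tilde\gamma$ satisfies $\|\tilde\gamma'-\gamma'\|\le1/(4L)$ almost everywhere.

For fixed $i\le j$, the quotients $(\tilde\gamma(s')-\tilde\gamma(s))/(s'-s)$ form a convex set. Indeed, they are the image of a convex set under a linear-fractional map with positive denominator. Each has norm at least $3/(4L)$. Let $v_{ij}$ be the direction of the point of least norm in the closure of this set. Every quotient has inner product at least $3/(4L)$ with $v_{ij}$, and replacing $\tilde\gamma$ by $\gamma$ loses at most $1/(4L)$. $\square$

**Lemma B.2 (Successive cuts).** Let $1\le m\le d$ and $0<\epsilon\le1$. Suppose that $u_1,\dots,u_N\in[-1,1]^m$ and that vectors $w_i$ with $\|w_i\|\le1$ satisfy $\langle u_i-u_j,w_i\rangle\ge\epsilon$ for all $i<j$. Then $N\lesssim\epsilon^{-(m+1)/2}$.

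*Proof.* For $i<N$ we may normalize $w_i$ to be a unit vector. The cap
$$
\{z\in\mathcal B(u_i,1):\langle z-u_i,w_i\rangle>1-\epsilon\}
$$
misses $\mathcal B(u_j,1)$ for every $j>i$. These caps are therefore disjoint subsets of $[-2,2]^m$, and each has volume $\gtrsim\epsilon^{(m+1)/2}$. $\square$

**Lemma B.3 (The small scales of a graph).** Let $\gamma$ be a unit-speed Lipschitz map on a compact interval $I$ containing $0$ and some positive number. Suppose that $\gamma(0)=0$ and $\langle\gamma',v\rangle\ge1/L$ almost everywhere, for a unit vector $v$. For $0<\epsilon\le1/2$, put $I_+=I\cap[0,\epsilon]$ and $I_-=I\cap[-\epsilon,0]$. For finite $S\subset I_+$, define
$$
h_\pm(x)=\max_{s\in I_\pm}\langle x,\gamma(s)\rangle,\qquad h_S(x)=\max_{s\in S}\langle x,\gamma(s)\rangle.
$$
There is such a set $S$, with $0\in S$ and $|S|\lesssim\epsilon^{-(d-1)/2}$, for which
$$
h_S(x)\le h_-(x)\quad\Longrightarrow\quad h_+(x-3\epsilon v)\le h_-(x-3\epsilon v)
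$$
whenever the component of $x$ orthogonal to $v$ has norm at most $3$.

*Proof.* Use orthonormal coordinates with first axis $v$, and write $x=(\lambda,u)$ and $\gamma=(\xi,y)$. Then $\xi(s)$ has the sign of $s$, and $\|y(s)\|\le L|\xi(s)|$. Thus $h_-$ is nonincreasing in $\lambda$, while $h_+$ and $h_S$ are nondecreasing. Moreover, passing from $(\lambda,u)$ to $(\lambda-L\|u-u'\|,u')$ neither decreases $h_-$ nor increases $h_+$. It follows that
$$
\beta(u)=\max\{\lambda:h_+(\lambda,u)\le h_-(\lambda,u)\}
$$
is finite and $L$-Lipschitz, with $\beta(0)=0$. It is also positively homogeneous. By continuity, $h_+$ and $h_-$ have a common value $H(u)\ge0$ at $(\beta(u),u)$.

We include $0$ and one positive point in $S$. It suffices to arrange that
$$
h_S(\lambda,u)\le h_-(\lambda,u)\quad\Longrightarrow\quad\lambda\le\beta(u)+\epsilon\|u\|_\infty. \tag{7}
$$
This already holds for $u=0$. Call a point $u$ with $\|u\|_\infty=1$ *bad* if $h_S\le h_-$ at $(\beta(u)+\epsilon,u)$. By homogeneity and monotonicity, (7) holds once no point is bad. Adding points to $S$ can only shrink the bad set.

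*Points with $H(u)=0$.* The set $W=\{y(s)/\xi(s):s\in I_+,\ s>0\}$ lies in a ball of radius $L$ in $\mathbb R^{d-1}$. Apply Theorem B.7 to its closed convex hull, move each vertex to a nearby point of its convex hull, and use Carathéodory's theorem. This gives $W_0\subset W$ with $|W_0|\lesssim\epsilon^{-(d-2)/2}$ and
$$
\max_{w\in W_0}\langle u,w\rangle\ge\sup_{w\in W}\langle u,w\rangle-\epsilon/2\qquad\text{for }\|u\|_\infty\le1.
$$
Add the corresponding parameters to $S$.

If $H(u)=0$, then $h_+>h_-=0$ at $(\beta(u)+\epsilon/2,u)$. Hence $\beta(u)+\epsilon/2+\sup_W\langle u,w\rangle>0$. It follows that $h_S>0=h_-$ at $(\beta(u)+\epsilon,u)$, so $u$ is not bad.

*Points with $H(u)>0$.* Treat the facets of $[-1,1]^{d-1}$ one at a time. The bad points of a facet form a compact set. While it is nonempty, choose a point $u_i$ in it that maximizes $H$, and put $x_i=(\beta(u_i),u_i)$. Since $H(u_i)>0$, the maxima $h_\pm(x_i)$ are attained at parameters $s_i^-<0<s_i^+$. Add $s_i^+$ to $S$.

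For $j>i$ we have $H(u_j)\le H(u_i)$, and $u_j$ is still bad after $s_i^+$ has been added. Hence
$$
\begin{aligned}
\langle x_j+\epsilon v,\gamma(s_i^+)\rangle&\le h_-(x_j+\epsilon v)\le H(u_j)\le\langle x_i,\gamma(s_i^+)\rangle,\\
\langle x_j,\gamma(s_i^-)\rangle&\le H(u_j)\le\langle x_i,\gamma(s_i^-)\rangle .
\end{aligned}
$$
Divide the first line by $\xi(s_i^+)$ and the second by $|\xi(s_i^-)|$, and add. The terms in $\beta$ cancel, leaving
$$
\langle u_i-u_j,w_i\rangle\ge\epsilon,\qquad w_i=\frac{y(s_i^+)}{\xi(s_i^+)}+\frac{y(s_i^-)}{|\xi(s_i^-)|},\qquad\|w_i\|\le2L.
$$
Project $w_i$ onto the directions of the facet and apply Lemma B.2, with $m=d-2$ and $\epsilon/(2L)$ in place of $\epsilon$. The procedure stops after $O(\epsilon^{-(d-1)/2})$ selections on each of the $2(d-1)$ facets. $\square$

### B.2 Supplementary results for Section 4

The following is a weighted form of Assouad's lemma.

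**Lemma B.4.** Fix $P_X$. Let $\mu_\omega$, $\omega\in\{0,1\}^M$, lie in the $L^2(P_X)$-closure of a class of regression functions bounded by $1$. Suppose that there are disjoint sets $E_k$ such that $\mu_\omega$ depends only on $\omega_k$ on $E_k$, and does not depend on $\omega$ outside their union. Let $\delta_k$ be the squared $L^2(P_X)$-distance produced by flipping bit $k$. If $\delta_k\lesssim1/n$ for all $k$, then the minimax risk over the class is $\gtrsim\sum_k\delta_k$.

*Proof.* We may clip any estimator to $[-1,1]$. The Kullback–Leibler divergence between the sample laws for $\mu$ and $\mu'$ is $\frac n2\|\mu-\mu'\|^2_{L^2(P_X)}$. By Pinsker's inequality the risk is then continuous in $\mu$, so passing to the closure does not change its supremum.

Put the uniform prior on $\omega$. Decode $\omega_k$ by choosing whichever of the two possible restrictions to $E_k$ is closer to the estimator. An error costs at least $\delta_k/4$ on $E_k$. Given the other bits, the error probability is at least $\frac14e^{-n\delta_k/2}$ (Tsybakov, 2009, Lemma 2.6). Summing over $k$ proves the lemma. $\square$

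### B.3 External results

**Theorem B.5 (Warren, 1968; Goldberg and Jerrum, 1995).** A list of $M\ge r$ real polynomials of degree at most $\ell\ge1$ in $r$ variables takes at most $(8e\ell M/r)^r$ sign patterns in $\{-1,0,1\}^M$. For $M<r$ we use the trivial bound $3^r$.

**Theorem B.6 (Györfi et al., 2002, Theorem 11.2).** Let $\mathcal H$ be a class of functions bounded in absolute value by $A$. Let $\mathcal N_2(\delta)$ be its $\delta$-covering number in the empirical $L^2$ norm of $2n$ independent copies of $X$. For $\tau>0$,
$$
\mathbb P\big\{\exists h\in\mathcal H:\|h\|_{L^2(P_X)}-2\|h\|_n>\tau\big\}\le3\,\mathbb E\,\mathcal N_2\Big(\frac{\sqrt2\,\tau}{24}\Big)\exp\Big(-\frac{n\tau^2}{288A^2}\Big).
$$

**Theorem B.7 (Bronshtein and Ivanov, 1975).** For $0<\epsilon<1$, every nonempty compact convex subset of the unit ball of $\mathbb R^m$ is within Hausdorff distance $\epsilon$ of a polytope with at most $C_m\epsilon^{-(m-1)/2}$ vertices.
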